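\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{The SNR Threshold of a Network: How Much Compression Is Free in Network-Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential-coded decentralized gradient descent (DC-DGD) keeps the convergence rate of DGD when the signal-to-noise ratio (SNR) of its compressors exceeds a bound set by the smallest eigenvalue of the consensus matrix. We determine how much SNR a network needs when the algorithm may be chosen freely among linear algorithms and must keep the optimal, accelerated speed. With independent compressors and one broadcast per node, the answer is a threshold $\eta_*$ given by the intersections of two random walks. For SNR $\eta$ and spectral gap $1/\chi$, we show that:
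i) a new multiscale differential coder averages in $\sqrt{\chi}(1+\eta_*/\eta)\ln(1/\eps)$ rounds on every network, up to a factor polylogarithmic in $1/\eta_*$, and it extends to strongly convex and non-convex optimization;
ii) this is optimal among robust linear algorithms on each vertex-transitive network, and a similar lower bound holds without symmetry;
and iii) on large lattice networks of degree $k$, the threshold is of order $k^{-1/3}$ in one dimension, $k^{-1/2}$ in two, and $k^{-1}$ in three or more. On clustered lattices we also determine the complexity of strongly convex optimization by linear algorithms, jointly in condition number, network size, degree and SNR, up to logarithmic factors.
\end{abstract}

\section{Introduction}

In network-distributed optimization, $N$ nodes minimize a sum of private objectives by exchanging vectors with their neighbors. Decentralized gradient descent (DGD) \cite{nedic} and its successors do so through a consensus matrix $\W$. When the vectors are long they must be compressed, and the compression noise then circulates through the network.

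Zhang, Liu, Zhu and Bentley \cite{zhang} showed that this noise can be harmless. Their DC-DGD algorithm compresses the differential between successive iterates. It converges at the rate of DGD if the compressor's signal-to-noise ratio (SNR) satisfies $\eta>(1-\lambda_N)/(1+\lambda_N)$, where $\lambda_N$ is the smallest eigenvalue of $\W$. Their result suggests that each network has an SNR threshold above which compression is free.

However, their condition is only sufficient, and it concerns one algorithm. It allows a low SNR only if $\W$ is close to the identity, which makes mixing slow. This leaves a basic question: {\em on a given network, what is the lowest SNR at which one can still converge as fast as the best uncompressed algorithm?} With a parameter server, the independent errors of many workers average out, so one might expect a node with $k$ neighbors to tolerate an SNR of $1/k$. We show that this expectation fails on low-dimensional networks, and we identify the correct quantity. Our main results are as follows:

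\begin{itemize}
\item We define a threshold $\eta_*$ through the expected number of intersections of two random walks on the network. We design a multiscale differential-coded (MDC) gossip algorithm that attains the uncompressed Chebyshev rate once $\eta$ exceeds $\eta_*$ by a polylogarithmic factor. Below that level, it slows down in proportion to $1/\eta$. The same factor governs the resulting algorithms for strongly convex and non-convex objectives.

\item We prove a converse that holds network by network. It covers linear algorithms with arbitrary memory, momentum, error feedback and time-varying coefficients, and it holds for the ordinary sparsifier. The main step shows that a low SNR limits the growth of the algorithm's gossip polynomial near $1$ in the complex plane, however large its degree is.

\item On lattice networks of degree $k$ and large diameter, the free compression ratio is of order $k^{1/3}$ on a line and $k^{1/2}$ in the plane. In higher dimensions it is of order $k$, up to logarithms in dimension three. On clustered lattices, we prove a lower bound for every condition number $\kappa\ge2$ with the same exponents.
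\end{itemize}

Section~\ref{sec:related} reviews related works. Section~\ref{sec:main} presents the algorithm, the general bounds and their proofs. Section~\ref{sec:lattice} treats lattice networks and communication cost. Section~\ref{sec:concl} concludes and states what the results do not cover.

\section{Related Works}\label{sec:related}

Below, $\chi$ is the inverse spectral gap of $\W$.

\smallskip
{\em 1) Differential-Coded Decentralized Algorithms:}
DCD-PSGD \cite{tang} and DC-DGD \cite{zhang} require a minimum SNR. CHOCO \cite{choco}, LEAD \cite{lead} and differential error feedback \cite{nassif} admit lower SNRs by damping the consensus step. For averaging, the analysis of LEAD gives $O(\chi(1+1/\eta)\ln(1/\eps))$ rounds. Momentum is added in \cite{toghani} for sufficiently accurate compressors. We know of no published analysis with one broadcast per node that keeps the $\sqrt\chi$ rate at vanishing SNR.

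\smallskip
{\em 2) Gains from Independent Compressors:}
With a server, independence reduces the compression penalty \cite{diana,adiana}, and nearly matching lower bounds are known \cite{he}. The closest decentralized result is by Kovalev {\em et al.}~\cite{lessbit}, whose penalty improves when the edge weights are small. Their algorithm draws a separate compression for each edge, and its complexity is linear in $\chi$. In our model, as in \cite{zhang}, all neighbors receive the same message and hence the same error.

\smallskip
{\em 3) Lower Bounds:}
Without compression, the optimal number of rounds is $\Theta(\sqrt{\kappa\chi}\ln(1/\eps))$ \cite{scaman}. The proof uses a chain construction, as in \cite{arjevani}. Lower bounds under compression or bandwidth limits are given in \cite{he,yang,tyurin}. To our knowledge, none of them detects the recirculation of noise that determines $\eta_*$.

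\smallskip
{\em 4) Borrowed Tools:}
Prediction and error feedback are classical; see \cite{yildiz,lin} for uses in consensus and optimization. Our stability proof is a mean-square small-gain argument \cite{elia}. Damping a wave with a bank of relaxation times is an idea from seismology \cite{liuQ}. The outer loops use splitting \cite{gb}, gradient tracking \cite{quli} and multi-step consensus \cite{mudag}. The elimination step in Lemma~\ref{lem:growth} is a block form of Carleman's resolvent inequality \cite{gk}. The weights in the proof of Theorem~\ref{thm:torus} follow \v{S}palek's dual polynomial \cite{spalek}.

\section{Multiscale Differential Coding and the SNR Threshold}\label{sec:main}

We formulate the problem in Section~\ref{sec:form} and give the algorithm in Section~\ref{sec:alg}. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. In this section, $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

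\subsection{Problem Formulation}\label{sec:form}

The $N\ge2$ nodes minimize $f(x)=\sum_i f_i(x)$ over $\mathbb{R}^d$. The matrix $\W$ is symmetric, nonnegative and doubly stochastic, with second largest eigenvalue $\lambda_2<1$. It acts blockwise on stacked vectors. We put
\[
\J=\mathbf{1}\mathbf{1}^\top/N,\quad \delta=\min\{1-\lambda_2,1/4\},\quad \chi=1/\delta .
\]
In one {\em round}, each node $i$ broadcasts one compressed vector $m_i$ and receives $[\W m]_i$.

\begin{defn}[SNR-Constrained Compressors]\label{def:comp}
Compressors have SNR $\eta$ if, given the past, the errors $n_i=C(u_i)-u_i$ of a round are independent across nodes, with $\E n_i=0$ and $\E\|n_i\|^2\le\|u_i\|^2/\eta$. The operator may vary with the node and the round.
\end{defn}

This is the definition of \cite{zhang} with independence added.

\begin{ex}
The {\em sparsifier} keeps each coordinate with probability $\eta/(1+\eta)$ and rescales it to be unbiased. It meets the variance bound with equality.
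\end{ex}

When each $f_i$ is $\mu$-strongly convex and $L$-smooth, we put $\kappa=L/\mu$. We call outputs $x_i$ {\em $\eps$-accurate} if
\[
\E\sum\nolimits_i\|x_i-x^*\|^2\le\eps^2\mu^{-2}\sum\nolimits_i\|\nabla f_i(0)\|^2 .
\]
{\em Averaging} is the case $f_i(x)=\frac12\|x-y_i\|^2$. There the condition reads $\E\|x-\J y\|^2\le\eps^2\|y\|^2$.

\begin{defn}[Linear Algorithms]\label{def:lin}
A $T$-round algorithm is {\em linear} if it has the following form on quadratics $f_i(x)=\frac12x^\top H_ix-y_i^\top x$. With $m_{i,0}=y_i$, node $i$ computes
\[
u_{i,t}=\sum_{0\le s<t}\beta_{ts}(H_i)m_{i,s}+\sum_{1\le s<t}\alpha_{ts}(H_i)[\W m_s]_i .
\]
It broadcasts $m_{i,t}=C(u_{i,t})$ for $1\le t\le T$ and outputs $u_{i,T+1}$. The scalar functions $\alpha_{ts},\beta_{ts}$ are common to all nodes and otherwise arbitrary.
\end{defn}

Gradient and proximal steps with prescribed coefficients are of this form, so the class contains DC-DGD, CHOCO and LEAD.

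An $\eps$-accurate averaging algorithm is {\em robust} if it is also $\eps$-accurate, without compression, on each better-connected matrix $\theta\W+(1-\theta)\J$, $0\le\theta\le1$. Some such condition is needed even for the classical bound $\sqrt\chi\ln(1/\eps)$, because a polynomial that vanishes at the exact eigenvalues averages in finite time.

Let $\nu_i$ be the spectral measure at node $i$, so that $\int\lambda^t\,d\nu_i=[\W^t]_{ii}$. For $0<q\le1$, define
\begin{equation}\label{eq:S}
S_i(q)=\int\!\frac{\lambda^2\,d\nu_i(\lambda)}{(1+q^2-\lambda)^2}=\sum_{s,t\ge1}\frac{[\W^{s+t}]_{ii}}{(1+q^2)^{s+t}} .
\end{equation}
Start two independent random walks at $i$, each surviving a step with probability $1/(1+q^2)$. Then $S_i(q)$ is the expected number of pairs of times $s,t\ge1$ at which they occupy the same node.

\begin{defn}[SNR Threshold]
With $S=\max_iS_i$, let
\[
\eta_*=\sqrt\delta+\sup_{0<q\le1}q\min\{1,S(q)\}.
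\]
Define $\eta_-$ in the same way with $\min_iS_i$ in place of $S$.
\end{defn}

On vertex-transitive networks, $\eta_-=\eta_*$. Our algorithm is tuned to a dyadic version of $\eta_*$. With $q_j=2^{-j}$ and $A_j=q_jS(q_j)$, put
\begin{equation}\label{eq:etaplus}
\eta_+=\min_{j_0\ge0:\ q_{j_0}\ge\sqrt\delta}\Big\{q_{j_0}+\Big(\sum_{j=0}^{j_0}A_j^{1/3}\Big)^3\Big\}.
\end{equation}
We always have
\begin{equation}\label{eq:log3}
\eta_+\lesssim\eta_*\ln^3(4/\eta_*).
\end{equation}
Indeed, $\eta_*\le3/2$. If $\eta_*\ge1$, take $j_0=0$ and use $S(1)\le1$. Otherwise take the largest $j_0$ with $q_{j_0}\ge\eta_*$. For $j\le j_0$ we have $q_j\min\{1,S(q_j)\}<\eta_*\le q_j$, which forces $A_j<\eta_*$.

\subsection{The MDC Algorithm}\label{sec:alg}

We write causal filters as power series in the one-step delay $\zeta$. For example, $E_c(\zeta)=c\zeta/(1-(1-c)\zeta)$ is an exponential moving average of past values. Let $j_0$ attain \eqref{eq:etaplus}, put $q=q_{j_0}$, and define
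\[
\varphi_j=\frac{A_j^{1/3}}{2\sum_{l\le j_0}A_l^{1/3}}+\frac{\mathbf{1}\{j=j_0\}}2,\qquad 0\le j\le j_0 .
\]
Let $\pi_j=\varphi_jq_j$ for $j\ge1$ and $\pi_0=1-\sum_{j\ge1}\pi_j$. Then $\pi_0\ge\max\{1/2,\varphi_0\}$, and
\[
B=\sum\nolimits_{j\le j_0}\pi_jE_{q_j/2}
\]
is the generating function of a random delay with mean at most $4$. Define $\xi>0$ by $\cosh\xi=1+\delta$, so that $\sqrt\delta\le\xi\le\sqrt{2\delta}$. With $r=e^{-\xi/8}$, set
\begin{gather*}
b(\zeta)=e^{-\xi}\frac{B(r\zeta)}{B(r)},\qquad G=\frac{2b}{1-2\delta b+b^2},\\
Q=E_q,\qquad F=(1-Q)^3,\qquad g_0=G'(1).
\end{gather*}
Note that $G(0)=0$, $G(1)=1$ and $F(0)=1$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} Multiscale Differential-Coded Gossip (MDC).
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:} All signals are zero before step $0$. Node $i$ has an input sequence $y_{i,t}$.

\noindent\textbf{Main Loop:} In step $t$, node $i$ computes the following.
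\begin{enumerate}
\item[a)] Aggregation: $z_i=GF^{-1}[\W m]_i+g_0Qy_i$.
\item[b)] Differential: $u_i=Fz_i+(F^2-1)(m_i-u_i)$.
\item[c)] Broadcast: it sends $\lceil C_0\eta_+/\eta\rceil$ compressions of $u_{i,t}$, one per round. Their mean is $m_{i,t}$.
\item[d)] Estimate: $x_i=QF^{-1}m_i$.
\end{enumerate}
\smallskip\hrule\medskip

Here $C_0$ is a large absolute constant. Steps a) and b) use only past messages. The estimate tracks the network average of the cumulative input. We make three remarks.

1) Each node stores $O(1+j_0)$ vectors and keeps no copies of its neighbors' states.

2) With $B(\zeta)=\zeta$, the loop is a Chebyshev iteration, which behaves like a weakly damped wave. Noise at frequency $\omega$ is then echoed by the network with power about $S(\omega)$, apart from resonances. The spread of delays in $B$ damps these resonances at a constant cost in speed. Leaving a band of width $\omega$ alone uses an SNR of about $\omega S(\omega)$, and removing it with the high-pass filter $F$ uses about $\omega$. This explains the form of $\eta_*$.

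3) DC-DGD itself gains at most a constant factor from independence. Its consensus recursion is $x_{t+1}=x_t+C((\W-\I)x_t)$. Take the sparsifier and a vertex-transitive network with $\lambda_N>-1$. For $V(x)=x^\top(\I-\W)(\I+\W)^{-1}x$, direct expansion gives
\[
\E V(x_{t+1})=\E V(x_t)-(1-\bar\eta/\eta)\,\E\|(\I-\W)x_t\|^2,
\]
where $\bar\eta=\frac1N\sum_i\frac{1-\lambda_i}{1+\lambda_i}$. Thus mean-square consensus holds if and only if $\eta>\bar\eta$. By Jensen's inequality, $\bar\eta\ge(1-W_{11})/(1+W_{11})$, whatever the degree.

\subsection{Main Theoretical Results}\label{sec:results}

Throughout, let
\[
\tau=\sqrt\chi\,(1+\eta_+/\eta).
\]
We run MDC in {\em periods} of equal length. An input $y^l$, which may depend on the past, is supplied at the first step of period $l=0,1,\dots$, and the input is zero at all other steps. The output $x^l$ is the mean of the estimates over the last $\lceil\sqrt\chi\rceil$ steps of that period.

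\begin{thm}\label{thm:up}
For every $\W$, $\eta>0$ and $0<\eps\le1/2$, periods of $O(\tau\ln(1/\eps))$ rounds give
\begin{equation}\label{eq:track}
\E\Big\|x^l-\J\sum_{l'\le l}y^{l'}\Big\|^2\le\sum_{l'\le l}\eps^{2(l+1-l')}\,\E\|y^{l'}\|^2
\end{equation}
for all compressors of SNR $\eta$. In particular, one period is a robust linear algorithm for $\eps$-accurate averaging.
\end{thm}

Since MDC can track changing inputs, it can drive an optimization algorithm.

\begin{thm}\label{thm:opt}
Let each $f_i$ be $L$-smooth. For every $\W$ and all compressors of SNR $\eta$, linear algorithms achieve the following.

a) If each $f_i$ is $\mu$-strongly convex and $\eps\le1$, then $O(\tau\sqrt\kappa\,\ln(2\kappa)\ln(2\kappa/\eps))$ rounds give $\eps$-accurate outputs.

b) If $f$ is bounded below, then $O(\tau K)$ rounds give iterates $x^0,\dots,x^{K-1}$ with
\[
\frac1{NK}\sum_{l,i}\E\|\nabla f(x_i^l)\|^2\lesssim\frac{N\,[L(f(0)-\inf f)+G_0]}{K},
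\]
where $G_0=\sum_i\|\nabla f_i(0)\|^2$.
\end{thm}

Part b) gives an $O(1/t)$ rate with no error ball and no bounded-gradient assumption. The rate in \cite{zhang} without an error ball is $O(1/t^{2/3})$.

For the converse, we exclude artificially lazy matrices.

\begin{assumption}\label{as:diag}
For all $i$, $W_{ii}^2\le\sum_{j\ne i}W_{ij}^2$.
\end{assumption}

A constant diagonal $w$ can always be removed, since $\W$ and $(\W-w\I)/(1-w)$ support the same linear algorithms. So on vertex-transitive networks the assumption is only a normalization.

\begin{thm}\label{thm:low}
Let Assumption~\ref{as:diag} hold, let $\eta\le1$, and let $\eps$ be small enough in terms of $\W$ and $\eta$. Every robust linear algorithm that is $\eps$-accurate for averaging with the sparsifier uses
\[
T\gtrsim\sqrt\chi\,(1+\eta_-/\eta)\ln(1/\eps)
\]
rounds.
\end{thm}

On each vertex-transitive network, Theorems~\ref{thm:up} and~\ref{thm:low} therefore match up to the factor in \eqref{eq:log3}. If the degree is $k$, then $\eta_*\ge S(1)\gtrsim1/k$, so this factor is $O(\ln^3 2k)$ regardless of the network size. Section~\ref{sec:lattice} gives cases where it disappears.

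\subsection{Proofs of the Main Theoretical Results}\label{sec:proofs}

For an eigenvalue $\lambda$ of $\W$, write $(1-\lambda G)^{-1}=1+\lambda\Psi_\lambda$, where
\[
\Psi_\lambda=\frac{2b}{1-2(\lambda+\delta)b+b^2}.
\]
On the circle $\zeta=e^{\im\theta}/r$, $|\theta|\le\pi$, we put $\hat\theta=|\theta|+\xi$.

\begin{lem}\label{lem:freq}
The function $\Psi_\lambda$ is analytic on $|\zeta|\le1/r$, except for a simple pole at $\zeta=1$ when $\lambda=1$. Also $0<g_0\lesssim\xi$, and on the circle
\begin{gather}
1-|b|\gtrsim\xi+\sum\nolimits_j\pi_j\min\{1,\theta^2/q_j^2\},\label{eq:damp}\\
|\Psi_\lambda|\lesssim\frac{\hat\theta}{(1-|b|)(\hat\theta^2+1-\lambda)}.\label{eq:psi}
\end{gather}
\end{lem}

\begin{proof}
Jensen's inequality gives $r^4\le B(r)\le1$. Hence $b(\zeta)=\vartheta B(r\zeta)$ with $e^{-\xi}\le\vartheta\le e^{-\xi/2}$, and $|b|<1$ on the closed disc. The identity
\[
|E_c(e^{\im\theta})|^2=\frac{c^2}{c^2+(1-c)|1-e^{\im\theta}|^2}
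\]
gives \eqref{eq:damp}. Its terms $\xi$ and $j=0$ show that $1-|b|\gtrsim\hat\theta^2$.

For $|w|\le1$ and $0\le\rho\le1$, we have
\[
\frac{E_c(w)-E_c(\rho)}{w-\rho}=\frac{c}{(1-(1-c)w)(1-(1-c)\rho)},
\]
which has real part at least $c/2$. Therefore
\begin{equation}\label{eq:inj}
|B(w)-B(\rho)|\ge|w-\rho|/8.
\end{equation}
We also have $|1-B(e^{\im\theta})|\le4|\theta|$ and $|1-b|\ge1-\vartheta\asymp\xi$. With \eqref{eq:inj} at $\rho=1$, this gives $|1-b|\asymp\hat\theta$. In particular $1-|b|\lesssim\hat\theta$.

Let $\lambda\neq1$, and write $\lambda+\delta=\cos\phi$ with $0\le\phi\le\pi$. The denominator of $\Psi_\lambda$ is $(e^{\im\phi}-b)(e^{-\im\phi}-b)$, which has no zero in the disc. On the circle, each factor has modulus at least
\[
\max\{1-|b|,\ 2\phi/\pi-|1-b|\}\gtrsim(1-|b|)(\hat\theta+\phi)/\hat\theta .
\]
The larger modulus is $\gtrsim\hat\theta+\phi$. Indeed, for $\phi\le\pi/2$ it is at least $\max\{\sin\phi,|1-b|-\phi\}$. For $\phi>\pi/2$ it is at least $\max\{\sqrt2-|1-b|,1-|b|\}\gtrsim1$. Since $1-\lambda\le\delta+\phi^2$, we obtain \eqref{eq:psi}.

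For $\lambda=1$, the denominator is $(e^\xi-b)(e^{-\xi}-b)$. The first factor has modulus at least $|1-b|$. By \eqref{eq:inj} at $\rho=r$, the second has modulus $\gtrsim|1-\zeta|$, and $|1-\zeta|\asymp\hat\theta$ on the circle. This gives the simple pole and \eqref{eq:psi}. Finally, $g_0=e^\xi\sinh(\xi)\,b'(1)$ with $0<b'(1)\le4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $n=m-u$. These errors are uncorrelated across nodes and steps, and Step c) gives
\begin{equation}\label{eq:noise}
\E\|n_{i,t}\|^2\le\E\|u_{i,t}\|^2/(C_0\eta_+).
\end{equation}
Steps a) and b) give $(\I-G\W)m=g_0FQy+F^2n$. Let $e_t=x_t-\J\sum_{s\le t}y_s$. In the eigenspace of $\lambda$, we have
\[
u=g_0T_2y+T_1n,\qquad e=T_3y+T_2n,
\]
where
\begin{align*}
T_1&=F^2(1+\lambda\Psi_\lambda)-1,\qquad T_2=QF(1+\lambda\Psi_\lambda),\\
T_3&=g_0Q^2(1+\lambda\Psi_\lambda)-\mathbf{1}\{\lambda=1\}/(1-\zeta).
\end{align*}
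All three are analytic on $|\zeta|\le1/r$. The pole at $1$ cancels because $F(1)=0$, $Q(1)=1$ and $g_0=G'(1)$. For such a filter $X$, Parseval's identity gives
\[
\|X\|_r^2:=\sum_tr^{-2t}X_t^2=\frac1{2\pi}\int_{-\pi}^{\pi}|X(e^{\im\theta}/r)|^2d\theta .
\]

{\em Step 1: Filter norms.}
Since $\xi\le\sqrt2q$, we have $(1-q)/r\le1-q/2$. So on the circle
\[
|Q|\lesssim\frac q{q+|\theta|},\quad |F|\lesssim\min\{1,\hat\theta/q\}^3,\quad |F^2-1|\lesssim|Q|,
\]
and $\|Q\|_r^2\lesssim q$. On the band $q_j\le|\theta|\le\pi q_j$, $j\le j_0$, \eqref{eq:damp} gives $1-|b|\gtrsim\varphi_jq_j$. Hence
\begin{equation}\label{eq:band}
|F\Psi_\lambda|\lesssim\frac1{\varphi_j(q_j^2+1-\lambda)} .
\end{equation}
For $|\theta|\le q$, \eqref{eq:damp} and $\varphi_{j_0}\ge1/2$ give $1-|b|\gtrsim\hat\theta^2/q$. Therefore
\[
|F\Psi_\lambda|\lesssim\frac{\hat\theta^2/q^2}{\hat\theta^2+1-\lambda}\lesssim\frac1{q^2+1-\lambda},
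\]
which is \eqref{eq:band} with $j=j_0$. These bands cover the circle. Thus, for every $i$,
\begin{equation}\label{eq:gain}
\int\!\big(\|T_1\|_r^2+\|T_2\|_r^2\big)d\nu_i\lesssim q+\sum_j\frac{A_j}{\varphi_j^2}\lesssim\eta_+ .
\end{equation}
For $|\theta|\ge q$ we have $1-|b|\gtrsim q$, so $|F\Psi_\lambda|\lesssim q^{-2}$ on the whole circle. Also, $1-|b|\gtrsim\xi$ gives $|T_3|\lesssim1/\hat\theta$. Hence, for every eigenvalue,
\begin{equation}\label{eq:ingain}
\|g_0T_2\|_r^2\lesssim\delta q^{-3}\le\sqrt\chi,\qquad \|T_3\|_r^2\lesssim\sqrt\chi .
\end{equation}

{\em Step 2: Small gain.}
Let a period have $t_0\ge\lceil\sqrt\chi\rceil$ steps. Fix $l$, and for a signal $v$ put $[v]^2=\sum_{t<(l+1)t_0}r^{-t}\E\|v_t\|^2$. The errors are uncorrelated, and column $i$ of $X_t(\W)$ has squared norm $\int X_t^2d\nu_i$. So \eqref{eq:noise} and \eqref{eq:gain} give $[T_1n],[T_2n]\le[u]/2$ if $C_0$ is large enough.

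For the inputs, put $t'=t-l't_0$ and sum over the $l'$ with $t'\ge0$. Since $\sum_{l'}r^{t'}\lesssim1$, the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_{l'}X_{t'}(\W)y^{l'}\Big\|^2\lesssim\sum_{l'}r^{-t'}\|X_{t'}(\W)y^{l'}\|^2 .
\]
Thus $[Xy]\lesssim\max_\lambda\|X\|_r\,[y]$. By \eqref{eq:ingain}, both $[u]$ and $[e]$ are at most $O(\chi^{1/4})[y]+[u]/2$. It follows that $[e]^2\lesssim\sqrt\chi\,[y]^2$.

Averaging over the last $\lceil\sqrt\chi\rceil$ steps now bounds the left side of \eqref{eq:track} by $O(1)\sum_{l'\le l}r^{(l+1-l')t_0}\E\|y^{l'}\|^2$. So $t_0=O(\sqrt\chi\ln(1/\eps))$ suffices.

Without compression, only \eqref{eq:ingain} is needed. That bound uses nothing about the matrix except that its other eigenvalues lie in $[-1,1-\delta]$. This proves robustness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
a) Let $\mathcal R=2\operatorname{prox}_{f_i/\sqrt{\mu L}}-\mathrm{Id}$, applied at each node. This map is $\sigma$-Lipschitz with $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ \cite{gb}. Starting from $h^{-1}=h^0=0$, give MDC the inputs $h^l-h^{l-1}$ and set
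\[
h^{l+1}=\mathcal R(2x^l-h^l).
\]
Use \eqref{eq:track} with accuracy $\eps'=(1-\sigma)/24$. The vector $h^*_i=x^*-\nabla f_i(x^*)/\sqrt{\mu L}$ is fixed by $\mathcal R\circ(2\J-\I)$, and $[\J h^*]_i=x^*$.

Let $a_l$ and $e_l$ be the root mean squares of $\|h^l-h^*\|$ and $\|x^l-\J h^l\|$. Since $2\J-\I$ is an isometry,
\[
a_{l+1}\le\sigma a_l+2e_l,\qquad e_l\le\sum_{l'=1}^l(\eps')^{l+1-l'}(a_{l'}+a_{l'-1}).
\]
With $\bar\sigma=(1+\sigma)/2$, induction gives $a_l\le\bar\sigma^la_0$ and $e_l\le6\eps'\bar\sigma^la_0$. The error of $x^l$ is at most $a_l+e_l$, and $a_0\le3\sqrt{\kappa G_0}/\mu$. Hence $O(\sqrt\kappa\ln(2\kappa/\eps))$ periods suffice.

b) Run two copies of MDC alternately, with $\eps=1/2$. Let $\nabla(x)$ stack the gradients $\nabla f_i(x_i)$, and let $x^0=0$ and $\alpha=1/(20L)$. The first copy receives the increments of $\nabla(x^l)$, beginning with $\nabla(0)$, and outputs $s^l$. The second receives $-\alpha s^l$ and outputs $x^{l+1}$.

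Put $z^l=-\alpha\J\sum_{l'<l}s^{l'}$ and $g^l=\J\nabla(z^l)$. Let $\mathcal S$, $\mathcal G$ and $\mathcal D$ be the sums over $l<K$ of $\E\|s^l\|^2$, $\E\|g^l\|^2$ and $\E\|s^l-g^l\|^2$. Summing \eqref{eq:track} for the second copy gives $\sum\E\|x^l-z^l\|^2\le\alpha^2\mathcal S$, and so $\sum\E\|x^l-x^{l-1}\|^2\le9\alpha^2\mathcal S$. For the first copy it then gives
\[
\mathcal D\le2G_0+20L^2\alpha^2\mathcal S\le2G_0+(\mathcal G+\mathcal D)/10 .
\]
The descent inequality along $z^l$ gives $\mathcal G\le2(f(0)-\inf f)/\alpha+\mathcal D$. Thus $\mathcal G$ and $\mathcal S$ are both $O(L(f(0)-\inf f)+G_0)$. We conclude with
\[
\tfrac1N\textstyle\sum_i\|\nabla f(x_i^l)\|^2\le2N\|g^l\|^2+2NL^2\|x^l-z^l\|^2.\qedhere
\]
\end{proof}

We now turn to the converse. Fix a linear algorithm and a matrix $H$. Let $\mathcal A=(\alpha_{ts}(H))$ and $\mathcal B=(\beta_{ts}(H))$ be the strictly lower triangular block matrices indexed by the times $0,\dots,T+1$. Columns $0$ and $T+1$ of $\mathcal A$ vanish. For a complex matrix $\Lambda$ acting on each time block, put
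\[
R(\Lambda)=(\I-\mathcal B-\mathcal A\Lambda)^{-1},\qquad P(\Lambda)=R_{T+1,0}(\Lambda).
\]
For averaging, $R_{ts}(\W)$ is the response at time $t$ to a signal added at time $s$. The noiseless output is $P(\W)y$, and $P$ has degree at most $T$.

In the next lemma, condition (i) says that the noise loop has gain at most $\eta$ at a random point of the spectrum. The conclusion bounds $P$ at a point $\Lambda$ that may lie off the spectrum.

\begin{lem}\label{lem:growth}
Let $\|\Lambda\|\le2$. Let $\Lambda_0,\dots,\Lambda_T$ be random matrices of norm at most $1$, and let $\psi_1,\dots,\psi_T$ be real random variables. Let $c_1,\dots,c_T\ge0$ and $c_{T+1}=1$. Suppose that for $1\le s\le T$:

(i) $\sum_{t>s}c_t\E\|R_{ts}(\Lambda_s)w\|^2\le\eta c_s\|w\|^2$ for all $w$;

(ii) $\E\psi_s=0$, and $\Gamma_s=\E\psi_s\Lambda_s$ satisfies $\|\Gamma_s^{-1}\|\le2$;

(iii) $\E\psi_s^2\|\Lambda_s-\Lambda\|^2\le K$ and $\E\psi_s^2\le K'$.

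\noindent If $\sum_{t\ge1}c_t\E\|R_{t0}(\Lambda_0)v\|^2\le4$, then
\[
\|P(\Lambda)v\|\le Z:=2+12T\sqrt{K'\eta}\;e^{2K\eta T}.
\]
\end{lem}

\begin{proof}
Let $\iota_sw$ be the signal equal to $w$ at time $s$ and zero elsewhere. Let $\|\rho\|_c^2=\sum_{t\ge1}c_t\|\rho_t\|^2$, and define
\[
Y_sw=\E\,\psi_s(\Lambda_s-\Lambda)R(\Lambda_s)\iota_sw .
\]
This signal vanishes before time $s$ and equals $\Gamma_sw$ at time $s$. By (i), (iii) and Cauchy--Schwarz, its later part has seminorm at most $\sqrt{K\eta c_s}\|w\|$.

Let $\rho^1$ be $\E(\Lambda_0-\Lambda)R(\Lambda_0)\iota_0v$ with its time-$0$ block deleted. Then $\|\rho^1\|_c\le6$. The resolvent identity
\[
R(\Lambda')=R(\Lambda)+R(\Lambda)\mathcal A(\Lambda'-\Lambda)R(\Lambda')
\]
and $\E\psi_s=0$ give
\begin{align*}
R(\Lambda)\iota_0v&=\E R(\Lambda_0)\iota_0v-R(\Lambda)\mathcal A\rho^1,\\
R(\Lambda)\mathcal AY_sw&=\E\,\psi_sR(\Lambda_s)\iota_sw .
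\end{align*}

We eliminate $\rho^1$ one time block after another. Set $w_s=\Gamma_s^{-1}\rho^s_s$ and $\rho^{s+1}=\rho^s-Y_sw_s$. Then $\rho^{s+1}$ vanishes up to time $s$, and
\begin{align*}
\|\rho^{s+1}\|_c&\le\|\rho^s_{>s}\|_c+2\sqrt{K\eta}\,\sqrt{c_s}\|\rho^s_s\|\\
&\le\sqrt{1+4K\eta}\;\|\rho^s\|_c .
\end{align*}
Since $\mathcal A\rho^{T+1}=0$, we have $\mathcal A\rho^1=\sum_s\mathcal AY_sw_s$. Hence
\[
P(\Lambda)v=\E P(\Lambda_0)v-\sum_{s=1}^T\E\,\psi_sR_{T+1,s}(\Lambda_s)w_s .
\]
The first term has norm at most $2$. Each term of the sum has norm at most
\[
\sqrt{K'\eta c_s}\|w_s\|\le2\sqrt{K'\eta}\|\rho^s\|_c\le12\sqrt{K'\eta}\,e^{2K\eta T}.\qedhere
\]
\end{proof}

We will use that, for $K\ge1$,
\begin{equation}\label{eq:Z}
\ln Z\le3K\eta T+C',
\end{equation}
where $C'$ depends only on $K'$ and $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The sparsifier acts coordinatewise, so we may take $d=1$. Let $y$ be the indicator of node $1$.

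{\em Step 1: Two classical bounds.}
With probability at least $(1+\eta)^{-T}$, every message of node $1$ is zero. All other nodes then output zero instead of $1/N$. As in \cite{he}, this gives
\begin{equation}\label{eq:erase}
\eta T\ge2\ln(1/(N\eps)).
\end{equation}
Since $\eta\le1$, this proves the theorem when $\delta>1/16$. Assume now that $\delta\le1/16$, so that $\lambda_2=1-\delta$. Robustness gives
\begin{equation}\label{eq:slit}
P(1)\ge1/2,\qquad |P|\le\eps\ \text{ on }[0,1-\delta].
\end{equation}
The extremal property of Chebyshev polynomials then gives $T\gtrsim\sqrt\chi\ln(1/\eps)$. It remains to show that
\begin{equation}\label{eq:goal}
\eta T\gtrsim\sqrt\chi\,q\min\{1,\min\nolimits_iS_i(q)\}\ln(1/\eps)
\end{equation}
for a fixed $q$ that nearly attains the supremum in $\eta_-$. By \eqref{eq:erase}, we may assume $q\ge4\sqrt\delta$.

{\em Step 2: Condition (i).}
Define $c_{T+1}=1$ and, backward in time,
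\[
c_s=\frac1\eta\min_j\sum_{t>s}c_t\int R_{ts}(\lambda)^2d\nu_j(\lambda).
\]
Let $\Lambda_s$ have law $\nu_j$ for a minimizing $j$, and let $\Lambda_0$ have law $\nu_1$. Then (i) holds. The compression errors are uncorrelated and have variance $\E u_{j,s}^2/\eta$, so
\[
\E\|u_t\|^2=\int R_{t0}^2\,d\nu_1+\frac1\eta\sum_{1\le s<t}\sum_j\E u_{j,s}^2\int R_{ts}^2\,d\nu_j .
\]
Multiply by $c_t$ and sum over $1\le t\le T+1$. The noise terms contribute at least $\sum_{s\le T}c_s\E\|u_s\|^2$. After cancellation,
\begin{equation}\label{eq:V}
\sum_{t\ge1}c_t\int R_{t0}^2\,d\nu_1\le\E\|u_{T+1}\|^2\le4 .
\end{equation}

{\em Step 3: Conditions (ii) and (iii).}
Write $\lambda=\Lambda_s$, with law $\nu_j$. Put
\[
g=\frac1{1+q^2-\lambda},\quad \Theta=\frac{\Var g}{\E g^2},\quad \psi_s=\frac g\Theta\Big(\frac{g\,\E g}{\E g^2}-1\Big).
\]
Then $\E\psi_s=0$, $\E\psi_s/g=-1$ and $\E\psi_s^2/g^2=1/\Theta$. The first two identities give $\Gamma_s=1$. If $|\Lambda-1|\le q^2$, then $|\lambda-\Lambda|\le1/g$. So (iii) holds with $K=\max_j1/\Theta$ and $K'=Kq^{-4}$.

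To bound $\Theta$, let $h=\lambda g=(1+q^2)g-1$, so that $\E h^2=S_j(q)$. Taking expectations in $(1+q^2-\lambda)h=\lambda$ gives
\[
(1+q^2-\E\lambda)\,\E h=\E\lambda+\operatorname{Cov}(\lambda,h).
\]
Assumption~\ref{as:diag} says that $(\E\lambda)^2\le\Var\lambda$, and hence $\E\lambda\le1/\sqrt2$. Since $dh/d\lambda\ge2/9$ on $[-1,1]$, we also have $\Var\lambda\lesssim\Var h$. Therefore $(\E h)^2\lesssim\Var h$, and
\[
\Theta=\frac{\Var h}{\E(1+h)^2}\gtrsim\min\{1,S_j(q)\}.
\]

{\em Step 4: Harmonic measure.}
By Lemma~\ref{lem:growth}, $|P|\le Z$ on the disc $|\Lambda-1|\le q^2$. Remove the radial slit $[1-q^2,1-\delta]$ from this disc. Seen from the center, the circle has harmonic measure
\[
\varpi=\frac4\pi\arctan\frac{\sqrt\delta}{q}\le\frac{4\sqrt\delta}{\pi q}<\frac12
\]
(the Milloux--Beurling formula \cite{gm}). Since $\ln|P|$ is subharmonic, \eqref{eq:slit} gives $1/2\le\eps^{1/2}Z^{\varpi}$. Thus $\ln Z\gtrsim q\sqrt\chi\ln(1/\eps)$. For small $\eps$, \eqref{eq:Z} and Step 3 yield \eqref{eq:goal}.
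\end{proof}

\section{Communication Cost on Lattice Networks}\label{sec:lattice}

We now evaluate the threshold. Consider first any $k$-regular network with uniform weights. By \eqref{eq:S}, $S(q)\le[\W^2]_{ii}/q^4\le1/(kq^4)$. Taking $q_{j_0}\asymp\sqrt\delta+k^{-1/4}$ in \eqref{eq:etaplus} gives
\[
\eta_+\lesssim\sqrt\delta+k^{-1/4}.
\]
So every such network allows a compression ratio of order $\min\{\sqrt\chi,k^{1/4}\}$ at a constant cost in averaging time.

The precise ratio depends on the geometry. Call a network {\em $(k,a)$-geometric}, for an integer $a\ge1$, if
\[
[\W^{2t}]_{ii}\asymp k^{-1}t^{-a/2}\quad\text{for all $i$ and }1\le t\le\chi .
\]
From now on, constants may depend on $a$ and on the constants in this definition. Put
\[
\gamma_1=1/3,\qquad\gamma_2=1/2,\qquad\gamma_a=1\ \text{ for }a\ge3 .
\]

\begin{ex}
The {\em clustered torus} has node set $\mathbb Z_D^a\times\mathbb Z_k$, with $D\ge3$ and $k\ge2$. Two nodes are linked, with weight $1/(2ak)$, when their positions in $\mathbb Z_D^a$ are adjacent. It has $\chi\asymp D^2$. Its return probabilities are $1/k$ times those of the simple random walk on $\mathbb Z_D^a$, so it is $(k,a)$-geometric.
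\end{ex}

\begin{cor}\label{cor:geo}
On a $(k,a)$-geometric network,
\[
\eta_-\asymp\eta_*\asymp\sqrt\delta+k^{-\gamma_a}.
\]
Moreover, $\eta_+\lesssim\eta_*$ for $a\ne3$, and $\eta_+\lesssim\eta_*\ln^3(2k)$ for $a=3$.
\end{cor}

\begin{proof}
We have $0\le[\W^l]_{ii}\le[\W^{2t}]_{ii}$ for $l\ge2t$. So for $q\ge\sqrt\delta$, \eqref{eq:S} gives $S_i(q)\asymp k^{-1}\sum_{t\le q^{-2}}t^{1-a/2}$. For $a\le3$, this means $qS_i(q)\asymp q^{a-3}/k$. For $a\ge4$, it gives $qS_i(q)\lesssim q\ln(2/q)/k$ and $S_i(1)\asymp1/k$. Maximizing $\min\{q,qS_i(q)\}$ proves the first claim. For the second, choose $j_0$ as in the proof of \eqref{eq:log3}. Unless $a=3$, the sum in \eqref{eq:etaplus} is dominated by a geometric series.
\end{proof}

Consequently, for $a\ne3$, MDC with the sparsifier at $\eta\asymp\eta_*$ averages in $O(\sqrt\chi\ln(1/\eps))$ rounds. The expected number of coordinates that each node broadcasts is
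\[
O\big(d\,(1+\sqrt\chi\,k^{-\gamma_a})\ln(1/\eps)\big).
\]
Under the hypotheses of Theorem~\ref{thm:low}, both orders are optimal.

Our last result shows that the same exponents govern optimization for all $\kappa\ge2$. It needs no robustness condition, so the algorithm may be tailored to the exact network.

\begin{thm}\label{thm:torus}
Consider a clustered torus with $D\ge C_ak^{\gamma_a}$, for a suitable constant $C_a$. Let $\kappa\ge2$ and $\eta\le1$, and let $\eps$ be small enough in terms of $\W,\kappa,\eta$. Suppose a linear algorithm is $\eps$-accurate for all $\mu$-strongly convex, $L$-smooth quadratics in all dimensions, and for all compressors of SNR $\eta$. Then
\[
T\gtrsim\sqrt{\kappa\chi}\,\Big(1+\frac{k^{-\gamma_a}}\eta\Big)\ln\frac1\eps .
\]
\end{thm}

Theorem~\ref{thm:opt} attains this bound up to a factor $\ln(2\kappa)$, with a further $\ln^3(2k)$ when $a=3$.

\begin{proof}
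Scale so that $\mu=1$. We work over $\mathbb C^{d}\cong\mathbb R^{2d}$ with Hermitian Hessians. The idea is to build a chain instance from the eigenvalues near $1$ only, where Lemma~\ref{lem:growth} applies.

The character $p=(p',p'')\in\mathbb Z_D^a\times\mathbb Z_k$ has eigenvalue
\[
\lambda(p)=\mathbf 1\{p''=0\}\,\frac1a\sum_{l=1}^a\cos\frac{2\pi p'_l}D .
\]
Fix an integer $1\le n\le D/40$. For $j\in\mathcal J=\{0,1,2,4,6,\dots,2n\}$, let $p_j=(j,0,\dots,0)$. Then $X_j:=1-\lambda(p_j)=\frac2a\sin^2(\pi j/D)$.

{\em Step 1: Weights.}
Let $\omega_j$ be proportional to $1/\prod_{l\in\mathcal J\setminus j}(X_j-X_l)$, with $\sum|\omega_j|=1$ and $\omega_0>0$. These divided-difference weights annihilate all polynomials of degree at most $n$. We claim that $\omega_0\ge1/6$.

Write $[l]=\sin(2\pi l/D)$ and $[l]!=[1]\cdots[l]$. From $[l]^2-[i]^2=[l-i][l+i]$ we get, for $1\le l\le n$,
\[
\frac{|\omega_{2l}|}{\omega_0}=\frac{[2l]}{[l]}\cdot\frac{[n]!^2}{[n-l]!\,[n+l]!}\cdot\frac{X_1}{X_{2l}-X_1}\le\frac1{l^2}.
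\]
Here we used that $[\,\cdot\,]$ increases on $[0,2n]$ and that $X_{2l}\ge3l^2X_1$. Since $\sum\omega_j=0$, it follows that $1\le2(1+\pi^2/6)\omega_0$. This proves the claim.

{\em Step 2: A chain.}
Fix an integer $\bar m\ge0$ and put $M=\lfloor\bar m/n\rfloor+2$. Take $M$ copies of $\mathbb C^{\mathcal J}$, called cells. Let $\Lambda^\circ$ multiply coordinate $j$ of each cell by $\lambda(p_j)$. In cell $l$, define the unit vectors
\[
v_l^+=(\sqrt{|\omega_j|})_j,\qquad v_l^-=(\operatorname{sign}(\omega_j)\sqrt{|\omega_j|})_j .
\]
By Step 1, $v_l^-\perp(\Lambda^\circ)^iv_l^+$ for $0\le i\le n$. Let $v=v_1^+$ and $H=\I+(\kappa-1)\Pi$. Here $\Pi$ is the orthogonal projector onto the span of $v$ and the vectors $v_l^--v_{l+1}^+$, $l<M$.

For $0\le i<n$, let $\mathcal K_{ln+i}$ be spanned by cells $1,\dots,l$ and by $(\Lambda^\circ)^{i'}v_{l+1}^+$ for $0\le i'\le i$. These spaces are increasing and invariant under $H$, and $\Lambda^\circ\mathcal K_t\subseteq\mathcal K_{t+1}$. Therefore, for $t\le\bar m$, the coefficient of $z^t$ in
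\[
\Phi(z)=P(\I+z(\Lambda^\circ-\I))\,v
\]
lies in $\mathcal K_t$. In particular, it vanishes on cell $M$.

Let $x^*$ minimize $\frac12\langle x,Hx\rangle-\operatorname{Re}\langle v,x\rangle$ over the vectors supported on the coordinates $j=0$. Its $M$ entries are real and minimize
\[
\frac{\|x\|^2}2+\frac{(\kappa-1)\omega_0}4\Big(2x_1^2+\sum_{l<M}(x_l-x_{l+1})^2\Big)-\sqrt{\omega_0}\,x_1 .
\]
Thus $x_1^*\ge\sqrt{\omega_0}/\kappa$ and $x_l^*\propto\cosh(\vartheta(M+\frac12-l))$, where $\cosh\vartheta=1+1/((\kappa-1)\omega_0)$. Since $\vartheta\le5/\sqrt\kappa$,
\begin{equation}\label{eq:tail}
x_M^*\ge e^{-5M/\sqrt\kappa}/(3\kappa).
\end{equation}

{\em Step 3: Placing the chain on the network.}
Let the unitary $U_i$ multiply coordinate $j$ of each cell by the value of the character $p_j$ at node $i$. Give node $i$ the Hessian $H_i=U_iHU_i^{-1}$. Multiply its signals by $U_i^{-1}$, and take the Fourier transform over the nodes. At frequency $p$, the algorithm then has response $R(\Lambda(p))$, where $\Lambda(p)$ multiplies coordinate $j$ by $\lambda(p+p_j)$. Note that $\Lambda(0)=\Lambda^\circ$.

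Take $y_i=U_iv$. Averaging $H_i$ over the nodes removes all entries between different $j$. Averaging $y_i$ keeps only the coordinates $j=0$. So the minimizer of $f$ is $x^*$, and $U_ix^*=x^*$. The mean output of node $i$ is $U_i\Phi(1)$, and hence
\begin{equation}\label{eq:acc}
\|\Phi(1)-x^*\|\le\eps .
\end{equation}
Choose $n=\lfloor D/40\rfloor$ and $\bar m=T$. Since $\deg\Phi\le T$, \eqref{eq:tail} and \eqref{eq:acc} give $T\gtrsim D\sqrt\kappa\ln(1/\eps)$. This is the first term of the theorem.

{\em Step 4: The effect of the noise.}
Now let $n$ and $\bar m$ be general. Let every $\Lambda_s$ equal $\Lambda(p)$ for a uniformly random $p$. Define $c_{T+1}=1$ and
\[
c_s=\frac1\eta\max_{\|w\|=1}\sum_{t>s}c_t\E\|R_{ts}(\Lambda(p))w\|^2,
\]
with maximizer $w_s$. Then condition (i) of Lemma~\ref{lem:growth} holds.

In round $s$, let node $i$ use the compressor $C(u)=u\pm\eta^{-1/2}\|u\|U_iw_s$, with an independent fair sign. Run the algorithm with $y_0=v$ at the origin and $y_i=0$ elsewhere. By Parseval's identity, $\E\|u_t\|^2$ equals
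\[
\E\|R_{t0}(\Lambda(p))v\|^2+\frac1\eta\sum_{1\le s<t}\E\|u_s\|^2\,\E\|R_{ts}(\Lambda(p))w_s\|^2 .
\]
As in \eqref{eq:V}, this gives $\sum_{t\ge1}c_t\E\|R_{t0}(\Lambda_0)v\|^2=\E\|u_{T+1}\|^2\le4$.

Let $\mathcal E=\{p''=0,\ \|p'\|_\infty\le n\}$ and $\mathcal Z=\{p''\ne0\}$. Then $\Pr(\mathcal E)\ge(n/D)^a/k$ and $\Pr(\mathcal Z)\ge1/2$. On $\mathcal Z$ we have $\Lambda(p)=0$. On $\mathcal E$ we have
\[
\|\Lambda(p)-\I\|\le\Delta:=18\pi^2n^2/D^2<1/8 .
\]
Take $\psi_s=\mathbf 1_{\mathcal E}/\Pr(\mathcal E)-\mathbf 1_{\mathcal Z}/\Pr(\mathcal Z)$. Then (ii) holds. For all $\Lambda$ with $\|\Lambda-\I\|\le2\Delta$, (iii) holds with $K'=N+2$ and
\[
K=8+9\Delta^2/\Pr(\mathcal E)\lesssim1+k(n/D)^{4-a}.
\]
Lemma~\ref{lem:growth} now gives $\|\Phi(z)\|\le Z$ for $|z|\le2$.

The bound $Z$ does not depend on $\bar m$, so we may choose $\bar m=\lceil\log_2(Z/\eps)\rceil$. By Cauchy's estimate, the terms of $\Phi(1)$ of degree above $\bar m$ have total norm at most $\eps$. So \eqref{eq:acc} gives $x_M^*\le2\eps$, and \eqref{eq:tail} gives $\bar m\gtrsim n\sqrt\kappa\ln(1/\eps)$. If $n$ exceeds a large enough constant, \eqref{eq:Z} yields
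\[
\eta T\gtrsim\frac{n\sqrt\kappa\,\ln(1/\eps)}{1+k(n/D)^{4-a}} .
\]
Take $n=\lfloor Dk^{-\gamma_a}/40\rfloor$ for $a\le2$ and $n=\lfloor D/40\rfloor$ for $a\ge3$. This gives the second term and completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

We identified the SNR that linear algorithms need in order to keep the optimal uncompressed speed on a network. It is determined by the intersections of random walks, and so it depends on the geometry as well as on the degree and the spectral gap. Multiscale differential coding attains this threshold up to a polylogarithmic factor on vertex-transitive networks. On lattice networks of every dimension except three, it does so up to a constant.

The results have three limits. First, the lower bounds concern the class of Definition~\ref{def:lin} at high accuracy. They do not cover node-dependent coefficients, routing, or nonlinear codes. Second, the matching dependence on $\kappa$ is proved only for clustered tori and worst-case compressors, and we give no lower bound for the non-convex rate. Third, the analysis assumes exact arithmetic and reliable links, on which the integrators in $F^{-1}$ depend, and we have not tested MDC numerically.

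\end{document}
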